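\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\PK}{\mathcal P_K}
\newcommand{\Rres}{\mathcal R}

\begin{document}
\title{FrFNO without the Dyson Series: A Resolvent Proof of the End-to-End
Error Bound for Space--Time Fractional PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Fractional Fourier Neural Operator (FrFNO) approximates the solution of a
space--time fractional equation by a tabulated Mittag--Leffler propagator plus a
learned residual. Pang's end-to-end error theorem for this method is derived
from an infinite Duhamel--Dyson series, a separate regularity argument, and two
discrete Gronwall estimates. We give a short proof that uses none of these. The
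variable-coefficient operator is self-adjoint in a weighted $L^2$ space, and the
Mittag--Leffler function is an average of resolvents. One resolvent identity,
read in two norms, then gives both the propagator error and the spectral tail of
the residual. No derivative is lost, and the coefficient contrast need not be
small. Three rates in the original statement fail in part of the stated range.
For each we give a counterexample and prove a corrected bound.
\end{abstract}

\section{Introduction}\label{sec:intro}

Transport with long waiting times and long jumps is modelled by a Caputo
derivative in time and a fractional Laplacian in space~\cite{podlubny}. We
consider the fractional Burgers equation
\begin{equation}\label{eq:pde}
{}^C\!D_t^\alpha u=-\nu(x)(-\Delta)^s u-\beta\,u\,\partial_{1}u,
\qquad u(0)=u_0,\quad 0<t\le T,
\end{equation}
with variable diffusivity $\nu$ and advective strength $\beta\ge0$.

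A Fourier neural operator (FNO)~\cite{li} learns the map $(u_0,\nu)\mapsto u(T)$
with spectral weights on the modes $|k|<K$. The FrFNO of Pang~\cite{pang} first
solves the linear equation with $\nu$ frozen to a constant, and learns only the
residual $r$. Theorem~4.1 of~\cite{pang} bounds the total error and compares the
errors of the two methods as the evaluation grid is refined. Its analytic
content is that $r$ is small in $L^2$ and has a small tail of order
$K^{-\gamma}$ for data in $H^\gamma$.

The argument in~\cite{pang}, the only one we know, expands the solution around
the frozen operator. The perturbation has the same order as that operator, and
this causes two difficulties. The induction for the Dyson series treats an
operator of order $2s$ as bounded on $H^{2s}$. The regularity argument meets a
divergent time integral and reaches $H^{\gamma-\epsilon}$, whereas the tail rate
is stated for $H^\gamma$. Our premise is that no expansion is needed. The
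operator $\nu(-\Delta)^s$ has its own functional calculus, so the true and the
frozen linear propagators can be subtracted directly.

The tools are classical. Contour representations of fractional propagators are
standard in numerical analysis~\cite{lst,jlz}. The closest work in technique is
that of Huo, Jin and Zhou~\cite{hjz}, who use the resolvent identity to compare
two diffusion coefficients in an inverse problem for subdiffusion.
Self-adjointness of a weighted fractional Laplacian is studied
in~\cite{muratori}, eigenfunction expansions for Caputo equations
in~\cite{sy}, and our fixed-point argument is of Fujita--Kato type~\cite{fk}.
The method, the error budget and the band-by-band comparison are due
to~\cite{pang}.

The paper makes two contributions.
\begin{enumerate}
\item \textbf{A short proof.} Both residual estimates follow from the identity
\eqref{eq:key} and one contraction. The table and grid errors follow from one
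derivative bound. No result of~\cite{pang} is used.
\item \textbf{A precise statement.} We define the learning and aliasing terms,
which~\cite{pang} names without defining. We obtain the printed rates when the
table holds exact values, $\gamma\le2+2s$, and either $\gamma+2s\ge2$ or
$\alpha=1$. None of these three conditions can be dropped, and we prove what
holds in their absence (Section~\ref{sec:scope}).
\end{enumerate}

\section{Problem formulation and spectral setting}\label{sec:setup}

\subsection{The equation and its hypotheses}

As in the analysis of~\cite{pang}, the domain is the torus
$\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. We write
$\|f\|_\sigma^2=\sum_k(1+|k|^2)^\sigma|\hat f_k|^2$ and $\|f\|=\|f\|_0$. Let
$\PK$ be the orthogonal projection onto the span $V_K$ of the modes $|k|<K$. The
tail of $f$ is
\begin{equation}\label{eq:tail}
\sigma_K(f)=\|f-\PK f\|\le K^{-\gamma}\|f\|_\gamma .
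\end{equation}
Split $\nu=c+\delta\nu$ with $c>0$ constant, and put
$\Lambda=(-\Delta)^{1/2}$, $A=\nu\Lambda^{2s}$, $A_0=c\Lambda^{2s}$. We assume
the following.
\begin{itemize}
\item[\textbf{(H1)}] $0<\nu_{\min}\le\nu\le\nu_{\max}$ and
$\nu\in W^{m,\infty}$ for an integer $m\ge2$ (in~\cite{pang}, $m=2$).
\item[\textbf{(H2)}] $\alpha,s\in(0,1]$.
\item[\textbf{(H3)}] $u_0\in H^\gamma$ with $2s\le\gamma\le m+2s$.
\item[\textbf{(H4)}] If $\beta>0$, then $s>1/2$, $\gamma>d/2$, and
$\beta_T:=\beta T^{\alpha(1-1/(2s))}\|u_0\|_\gamma\le\beta_*$.
If $\beta=0$, set $\beta_T=0$.
\end{itemize}
The threshold $\beta_*>0$ is fixed in Appendix~\ref{app:res}. It and the
constants $C$ may depend on $d,\alpha,s,\gamma,m,c$ and on upper bounds for
$1/\nu_{\min}$, $\|\nu\|_{W^{m,\infty}}$ and $T$. Constants $C_p$ and $C_T$ may
also depend on their subscript, while $C_\alpha$ depends on $\alpha$ alone.

Hypothesis (H4) quantifies the conditions imposed in the nonlinear case
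in~\cite[Sections~4.1 and~4.3]{pang}, which include
$\beta T^\alpha\|u_0\|_\gamma^2\ll1$. Indeed, with
$\vartheta=1-1/(2s)\in(0,\frac12]$ we have
$\beta_T=(\beta T^\alpha\|u_0\|_\gamma^2)^\vartheta\beta^{1-\vartheta}
\|u_0\|_\gamma^{1-2\vartheta}$. That condition therefore makes $\beta_T$ small
when $\beta$ and $\|u_0\|_\gamma$ are bounded.

The contrast of the coefficient is measured by
\[
\eta=\frac{\|\delta\nu\|_{L^\infty}}c,\qquad
\eta_\gamma=\sup_{f\ne0}\frac{\|\delta\nu\,f\|_{\gamma-2s}}{c\,\|f\|_{\gamma-2s}},
\qquad \chi=\Big(\frac{\max\nu}{\min\nu}\Big)^{1/2}.
\]
The Leibniz rule and interpolation between $L^2$ and $H^m$ give
$\eta_\gamma\le C\eta^{1-(\gamma-2s)/m}$. If $\delta\nu$ is a multiple of a fixed
profile, $\eta_\gamma$ is proportional to $\eta$, which is how multiplier norms
are counted in~\cite{pang}. For $\eta<1$ we have $\chi\le1/(1-\eta)$.

Let $X$ be the Banach space of $u\in C([0,T];L^2)$ with
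$\|u\|_X=\sup_t\|u(t)\|_\gamma<\infty$. A solution is a $u\in X$ satisfying the
integrated equation $u=u_0-I^\alpha(Au+\beta u\partial_1u)$, where $I^\alpha$ is
convolution with $t^{\alpha-1}/\Gamma(\alpha)$.

\subsection{The Mittag--Leffler function as an average of resolvents}

Let $E_{\alpha,a}(z)=\sum_{j\ge0}z^j/\Gamma(\alpha j+a)$ and
$g(z)=E_{\alpha,1}(-z)$. The base field and the residual are
\[
v=g(T^\alpha A_0)u_0,\qquad r=u(T)-v .
\]
Let $\mathcal C$ be the boundary of $\{|\zeta|\ge1,\ |\arg\zeta|\le3\pi/4\}$,
oriented upwards. Hankel's representation~\cite[Chapter~1]{podlubny} states that
for $z\ge0$ and $a\in\{\alpha,1\}$,
\begin{equation}\label{eq:hankel}
E_{\alpha,a}(-z)=\int_{\mathcal C}\frac{d\omega_a(\zeta)}{\zeta^\alpha+z},
\qquad d\omega_a=\frac{e^\zeta\zeta^{\alpha-a}}{2\pi i}\,d\zeta .
\end{equation}
The total variation of $\omega_a$ is bounded by an absolute constant, and on
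$\mathcal C$
\begin{equation}\label{eq:sector}
|\zeta^\alpha+z|\ge\cos(3\pi/8)\,(|\zeta|^\alpha+z)\ge(1+z)/3 .
\end{equation}
Differentiation under the integral therefore gives
\begin{equation}\label{eq:ml}
|E_{\alpha,\alpha}(-z)|\le\frac{C_\alpha}{1+z},\qquad
|g^{(p)}(z)|\le\frac{C_p}{(1+z)^{p+1}}\quad(p\ge0).
\end{equation}

\subsection{The propagator table and the discrete base field}

The table has $M$ nodes $z_j=z_1e^{(j-1)\Delta}$ with $\Delta\le1$, and its
entries are within $\delta_\tau$ of $g(z_j)$. On $[z_1,z_M]$ let $\tilde g$ be the
piecewise interpolant of degree $p$ through $p+1$ consecutive nodes around the
argument. Set $\tilde g=1$ below $z_1$ and $\tilde g=0$ above $z_M$, and let
$\eps_{\rm tab}=\sup_{z\ge0}|\tilde g-g|$. On a grid of spacing $h=2\pi/N$ the
injected field is
\[
v_N=\sum_{|k|_\infty<N/2}\tilde g(cT^\alpha q_k^s)\,\hat u_{0,k}e^{ik\cdot x},
\qquad q_k=\frac4{h^2}\sum_{i=1}^d\sin^2\frac{k_ih}2 .
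\]
This map is diagonal in $k$, so it produces no aliasing. We set
\[
\eps_{\rm base}=\|v-v_N\|,\qquad \eps_{\rm prop}=\|r\|+\eps_{\rm base},\qquad
\eps_K=\sigma_K(r).
\]

Two kinds of entries occur in~\cite{pang}. The table in its analysis holds the
values of $g$, so $\delta_\tau=0$. The table in its implementation is filled by
the $L_1$ scheme for ${}^C\!D_t^\alpha y=-\mu y$ with $\mu=z_j/T^\alpha$, namely
\begin{equation}\label{eq:l1}
\tau^{-\alpha}\sum_{i=0}^{n-1}b_i(y^{n-i}-y^{n-i-1})+\mu y^n=0,\quad y^0=1,
\quad b_i=\frac{\tau^{\alpha-1}}{\Gamma(1-\alpha)}\int_{i\tau}^{(i+1)\tau}t^{-\alpha}dt .
\end{equation}
For this variant we quote Jin, Lazarov and Zhou~\cite[Theorems~3.1 and~3.2]{jlz}.
On one eigenmode their estimates read, with $t_n=n\tau$ and $C$ independent
of $\mu$,
\begin{equation}\label{eq:jlz}
|y^n-g(\mu t_n^\alpha)|\le C\,\tau t_n^{-1}\min(1,\mu t_n^\alpha).
\end{equation}
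Hence $\delta_\tau\le C\tau/T$. At $\alpha=1$ the scheme is backward Euler, and
the same conclusion is the elementary bound $|(1+z/n)^{-n}-e^{-z}|\le C/n$.

\subsection{Data, labels, and the learning terms}\label{sec:learn}

The input $\xi=(u_0,\nu)$ is random, satisfies (H1)--(H4) with uniform constants,
and has $\|u_0\|_\gamma$ uniformly bounded. The residual is observed through an
orthogonal projection $S$ on $L^2$ that resolves the retained band:
\begin{equation}\label{eq:S}
\|f-Sf\|\le\tfrac12\|f\|\qquad(f\in V_K).
\end{equation}
This covers exact labels ($S=I$) and spectral projection onto a grid with
$N_0\ge2K$ points per axis. It also covers local averaging over the cells of a
grid with $N_0\ge4K$, since Poincar\'e's inequality gives
$\|f-Sf\|\le(2/N_0)\|\nabla f\|$. The label $Y(\xi)$ is the element of $V_K$
minimizing $\|S(Y-r)\|$. The part of the tail folded into the band has size
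\[
\eps_{\rm alias}=\|Y-\PK r\| .
\]

The network output at resolution $N$ is $\Rres_\theta^N(\xi)$. The weights
$\theta$ lie in a bounded subset of $\mathbb R^P$, where $P$ is determined by the
width, the depth and $K$. We use only that $\theta\mapsto\Rres_\theta^N(\xi)\in
L^2$ is bounded and Lipschitz, uniformly in $\xi$ and $N$. This holds for Fourier
networks with Lipschitz activations, because the $L^2$ norm of each linear layer
is controlled by its weights.

Let $\hat\theta$ be produced by any training rule from $n_{\rm tr}\ge2$
independent samples, and let $\mathcal G_N=v_N+\Rres_{\hat\theta}^N$. Write
$\mathcal L(\theta)$ for the mean of $\|\Rres_\theta^N(\xi)-Y(\xi)\|$ and
$\widehat{\mathcal L}(\theta)$ for its sample mean. We define
\[
\eps_{\rm approx}=\mathbb E\,\widehat{\mathcal L}(\hat\theta),\qquad
\eps_{\rm gen}=\mathbb E\sup_\theta|\mathcal L(\theta)-\widehat{\mathcal L}(\theta)| .
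\]
If $\hat\theta$ minimizes $\widehat{\mathcal L}$, then $\eps_{\rm approx}$ is at
most the usual approximation error $\inf_\theta\mathcal L(\theta)$.

\section{Error analysis}\label{sec:theory}

This section contains the statements. Their proofs are in
Appendix~\ref{app:proofs}. Hypotheses (H1)--(H4) are in force throughout.

\subsection{Three structural estimates}

\emph{(i) One identity controls the residual.} The operators $A$ and $A_0$ have
the same domain $H^{2s}$. By \eqref{eq:hankel} and the second resolvent identity,
\begin{equation}\label{eq:key}
g(t^\alpha A)-g(t^\alpha A_0)
=-\int_{\mathcal C}t^\alpha(\zeta^\alpha+t^\alpha A)^{-1}\;\delta\nu\;
\Lambda^{2s}(\zeta^\alpha+t^\alpha A_0)^{-1}\,d\omega_1(\zeta).
\end{equation}
The factor $t^\alpha(\zeta^\alpha+t^\alpha A)^{-1}$ has norm $O(t^\alpha)$ on
$L^2$, which gives the propagator error. The same factor gains $2s$ derivatives
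with norm $O(1)$, which gives the regularity. The advection is of lower order and
is added by a contraction.

\begin{proposition}[Size and regularity of the residual]\label{prop:res}
Equation \eqref{eq:pde} has a unique solution. It satisfies
$M_1:=\sup_t\|u\partial_1u\|\le C\|u_0\|_\gamma^2$ and
\[
\|r\|\le C_\alpha\chi\,T^\alpha\big(\eta c\|u_0\|_{2s}+\beta M_1\big),\qquad
\|r\|_\gamma\le D:=C(\eta_\gamma+\beta_T)\|u_0\|_\gamma .
\]
\end{proposition}

\emph{(ii) One derivative bound controls the table and the grid.} A log-spaced
table and the five-point symbol both perturb the argument of $g$ by a relative
amount. By \eqref{eq:ml}, $g$ is uniformly stable under such perturbations.

\begin{proposition}[Discrete base field]\label{prop:base}
We have $|\tilde g-g|\le C_p(\Delta^{p+1}+\delta_\tau)$ on $[z_1,z_M]$ and
$|\tilde g-g|\le C(z_1+1/z_M)$ outside. In particular, the range $[M^{-p},M^p]$
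gives $\eps_{\rm tab}\le C_p(M^{-p}+\delta_\tau)$. For every $N$,
\[
\eps_{\rm base}\le\eps_{\rm tab}\|u_0\|+C_Th^\rho\|u_0\|_\gamma,\qquad
\rho=\begin{cases}\min(2,\gamma+2s),&\alpha<1,\\2,&\alpha=1.\end{cases}
\]
\end{proposition}

\emph{(iii) The learning terms need only boundedness and orthogonality.}

\begin{proposition}[Aliasing and generalization]\label{prop:learn}
We have $\eps_{\rm alias}\le\sigma_K(r)$ and, uniformly in $N$,
$\eps_{\rm gen}=O\big((P\log n_{\rm tr}/n_{\rm tr})^{1/2}\big)$.
\end{proposition}

\subsection{The end-to-end bound and the two error floors}

Let $\widetilde\Rres^N$ be the output of the matched FNO, and abbreviate $u(T)$
to $u$. For a fixed input and fixed weights, the floors
$\eps_\infty^{\rm FrFNO}$ and $\eps_\infty^{\rm FNO}$ are the upper limits as
$N\to\infty$ of $\|u-\mathcal G_N\|$ and $\|u-\widetilde\Rres^N\|$. The in-band
errors $\eps_{\rm low}^{\rm Fr}$ and $\eps_{\rm low}^{\rm FNO}$ are the upper
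limits of $\|\PK(\Rres_{\hat\theta}^N-r)\|$ and $\|\PK(\widetilde\Rres^N-u)\|$.

\begin{theorem}[End-to-end error]\label{thm:main}
\emph{(a)} In expectation over the training set and an independent input,
\begin{equation}\label{eq:total}
\mathbb E\|u-\mathcal G_N\|\le
\mathbb E\big[\eps_{\rm prop}+\eps_K+\eps_{\rm alias}\big]
+\eps_{\rm approx}+\eps_{\rm gen},
\end{equation}
and $\eps_{\rm prop}$ may be replaced here by the smaller $\eps_{\rm base}$. With
$\eps_{\rm tab}$ and $\rho$ as in Proposition~\ref{prop:base},
\begin{gather*}
\eps_{\rm prop}\le C_\alpha\chi\,\eta cT^\alpha\|u_0\|_\gamma
+C_\alpha\chi\,\beta T^\alpha M_1+\eps_{\rm tab}\|u_0\|+C_Th^\rho\|u_0\|_\gamma,\\
\eps_{\rm alias}\le\eps_K\le C(\eta_\gamma+\beta_T)K^{-\gamma}\|u_0\|_\gamma,
\qquad \eps_{\rm gen}=O(n_{\rm tr}^{-\beta_{\rm gen}})
\ \text{ for every }\beta_{\rm gen}<\tfrac12 .
\end{gather*}

\emph{(b)} If both network outputs lie in $V_K$, then
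\[
\eps_\infty^{\rm FrFNO}\le\limsup_{N\to\infty}\eps_{\rm base}
+\sigma_K(r)+\eps_{\rm low}^{\rm Fr},\qquad
(\eps_\infty^{\rm FNO})^2=\sigma_K(u)^2+(\eps_{\rm low}^{\rm FNO})^2 ,
\]
where $\eps_{\rm base}\le\eps_{\rm prop}$ and
$\limsup\eps_{\rm base}\le\eps_{\rm tab}\|u_0\|$.

\emph{(c)} Fix $\kappa>0$. For every $K$ at which the spectrum is non-degenerate,
meaning $\sigma_K(u)\ge\kappa K^{-\gamma}\|u\|_\gamma>0$,
\[
\frac{\sigma_K(r)}{\sigma_K(u)}\le C_*:=
\frac{C(\eta_\gamma+\beta_T)\|u_0\|_\gamma}{\kappa\|u\|_\gamma}.
\]
The constant $C_*$ is independent of $K$. It is below one for weak perturbations,
namely when $(1+\kappa)D<\kappa\|v\|_\gamma$. In the setting of \emph{(b)}, we
then have $\eps_\infty^{\rm FrFNO}<\eps_\infty^{\rm FNO}$ whenever
$\eps_{\rm tab}\|u_0\|+\eps_{\rm low}^{\rm Fr}<(1-C_*)\sigma_K(u)$.
\end{theorem}

\subsection{Scope and relation to the printed statement}\label{sec:scope}

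Theorem~\ref{thm:main} departs from the rates printed in~\cite{pang} in three
cases. Appendix~\ref{app:sharp} shows that each departure is forced.
\begin{enumerate}
\item With exact table entries there is no time-step error, and the printed term
$\tau^{2-\alpha}$ is superfluous. With $L_1$ entries the error is of order
$\tau$, and $\tau^{2-\alpha}$ is false for $\alpha<1$, as was observed
numerically in~\cite{jlz}.
\item The printed rate $h^2$ holds if $\alpha=1$ or $\gamma+2s\ge2$, and hence
for all $s\ge1/2$. Otherwise it must be replaced by $h^{\gamma+2s}$.
\item For $\nu\in W^{2,\infty}$ the printed rate $K^{-\gamma}$ holds up to and
including $\gamma=2+2s$, and fails beyond. Larger $\gamma$ requires a smoother
coefficient, as in (H3).
\end{enumerate}

Three further points concern how the statement is read. First, \cite{pang} writes
the FNO floor as the sum $\sigma_K(u)+\eps_{\rm low}^{\rm FNO}$. Orthogonal errors
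add in squares, so that sum is correct up to a factor $\sqrt2$, and (b) is the
exact identity. Like the printed comparison, (b) omits the out-of-band output of
the pointwise layers. Including it changes each error by at most its norm.

Second, non-degeneracy is also assumed in~\cite{pang}. It cannot be dropped,
because $\sigma_K(r)=\sigma_K(u)$ whenever $u_0\in V_K$. We impose it one $K$ at
a time, since $K^\gamma\sigma_K(u)\to0$ for every $u\in H^\gamma$.

Third, aliasing created inside an arbitrary network cannot be bounded by
$\sigma_K(r)$, which vanishes when $\eta=\beta=0$. It is counted in
$\eps_{\rm approx}$, which is measured at the query resolution. Neither
\cite{pang} nor this paper proves a rate for $\eps_{\rm approx}$. For what
coarse-grid training can guarantee on finer grids, see~\cite{st}.

\section{Concluding remarks}

The FrFNO error theorem rests on the comparison of two resolvents. Once the
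variable-coefficient operator is diagonalized in its weighted space, the size
and the regularity of the residual are the same calculation in two norms. Small
coefficient contrast is needed only to bring the tail ratio below one. The
result is periodic and, for $\beta>0$, concerns short horizons. We make no claim
for the Dirichlet problem, where multiplication by $\nu$ must also respect
boundary conditions.

\appendix
\section{Statements and proofs}\label{app:proofs}

\subsection{Weighted functional calculus (statement and proof)}

In $L^2(dx/\nu)$ we have
$\langle Af,f'\rangle_{L^2(dx/\nu)}=\langle\Lambda^{2s}f,f'\rangle_{L^2(dx)}$.
Hence $A$, with domain $H^{2s}$, is self-adjoint and nonnegative in that space.
Its domain embeds compactly, so it has an orthonormal eigenbasis, which defines
$\varphi(A)$ for every bounded $\varphi:[0,\infty)\to\mathbb C$.

\begin{lemma}\label{lem:calc}
For $0\le\sigma\le m+2s$,
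\begin{equation}\label{eq:calc}
\|\varphi(A)f\|_\sigma\le C\sup|\varphi|\,\|f\|_\sigma,
\end{equation}
with $C=\chi$ when $\sigma=0$. If $|\varphi(z)|\le1/(1+z)$, then for $0<t\le T$
and $0\le\lambda\le2s$,
\begin{equation}\label{eq:smooth}
\|\varphi(t^\alpha A)f\|_\gamma\le Ct^{-\alpha\lambda/(2s)}\|f\|_{\gamma-\lambda}.
\end{equation}
\end{lemma}

\begin{proof}
The case $\sigma=0$ is Parseval's identity in $L^2(dx/\nu)$. For
$0\le\sigma\le m$, multiplication by $\nu$ and by $1/\nu$ is bounded on
$H^\sigma$, by the Leibniz rule and interpolation. So for $f\in H^{2s}$,
\begin{equation}\label{eq:graph}
\|f\|_{\sigma+2s}\asymp\|f\|_\sigma+\|Af\|_\sigma,
\end{equation}
where either side is finite if the other is. Since $\varphi(A)$ commutes with
$A$, the bound \eqref{eq:calc} passes from any $\sigma\le m$ to $\sigma+2s$. It
thus holds at $2s$, on $[0,2s]$ by interpolation, and on $[0,m+2s]$ by steps of
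length $2s$.

For $\lambda=0$, \eqref{eq:smooth} is a case of \eqref{eq:calc}. For
$\lambda=2s$, use \eqref{eq:graph} with $\sigma=\gamma-2s$, and apply
\eqref{eq:calc} to $\varphi(t^\alpha z)$ and $z\varphi(t^\alpha z)$. Both are
bounded by $Ct^{-\alpha}$. Interpolation gives the remaining $\lambda$.
\end{proof}

\subsection{Proof of the residual estimates (Proposition~\ref{prop:res})}\label{app:res}

\emph{Linear part.} Put $f_\zeta=\Lambda^{2s}(\zeta^\alpha+t^\alpha A_0)^{-1}u_0$.
By \eqref{eq:sector},
\[
\|\delta\nu f_\zeta\|\le3\eta c\|u_0\|_{2s},\qquad
\|\delta\nu f_\zeta\|_{\gamma-2s}\le3\eta_\gamma c\|u_0\|_\gamma .
\]
By \eqref{eq:sector} and Lemma~\ref{lem:calc}, the operator
$t^\alpha(\zeta^\alpha+t^\alpha A)^{-1}$ has norm at most $3\chi t^\alpha$ on
$L^2$, and at most $C$ from $H^{\gamma-2s}$ to $H^\gamma$. Integrating in
\eqref{eq:key} at $t=T$, we find that $r_1=g(T^\alpha A)u_0-v$ satisfies
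\begin{equation}\label{eq:r1}
\|r_1\|\le C_\alpha\chi\,\eta cT^\alpha\|u_0\|_{2s},\qquad
\|r_1\|_\gamma\le C\eta_\gamma\|u_0\|_\gamma .
\end{equation}

\emph{Nonlinear part.} Expand in the eigenbasis of $A$ and apply the scalar
variation-of-constants formula~\cite{podlubny}. This shows that $u\in X$ is a
solution exactly when
\begin{equation}\label{eq:mild}
\begin{gathered}
u(t)=g(t^\alpha A)u_0+B(u,u)(t),\\
B(u,w)(t)=-\frac\beta2\int_0^t\varsigma^{\alpha-1}
E_{\alpha,\alpha}(-\varsigma^\alpha A)\,\partial_1(uw)(t-\varsigma)\,d\varsigma .
\end{gathered}
\end{equation}
By \eqref{eq:calc} the first term lies in $X$, with norm at most
$C_1\|u_0\|_\gamma$. If $\beta=0$, then $r=r_1$ and both residual bounds are
proved ($M_1$ is not needed in this case, and we read it as $0$).

Let $\beta>0$. Since $\gamma>d/2$, the space $H^\gamma$ is an algebra, so
$\|\partial_1(uw)\|_{\gamma-1}\le C\|u\|_\gamma\|w\|_\gamma$. Apply
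\eqref{eq:ml} and \eqref{eq:smooth} with $\lambda=1<2s$. The kernel
$\varsigma^{\alpha-1-\alpha/(2s)}$ is integrable, and so
\begin{equation}\label{eq:bil}
\|B(u,w)\|_X\le C_2\,\beta T^{\alpha(1-1/(2s))}\|u\|_X\|w\|_X .
\end{equation}
Here $B(u,w)$ is continuous in $L^2$, being the convolution of an integrable
kernel with a bounded function. Take $\beta_*=1/(8C_1C_2)$. The right side of
\eqref{eq:mild} then maps the ball $\|u\|_X\le2C_1\|u_0\|_\gamma$ into itself
with Lipschitz constant at most $\frac12$, so it has a fixed point there.
Uniqueness in $X$ follows from the estimate \eqref{eq:bil} on successive short
intervals.

Since $\gamma>1$, we get $M_1\le C\|u\|_X^2\le C\|u_0\|_\gamma^2$. Finally
$r=r_1+B(u,u)(T)$, and \eqref{eq:calc} with $\sigma=0$ and \eqref{eq:bil} give
\[
\|B(u,u)(T)\|\le C_\alpha\chi\,\beta T^\alpha M_1,\qquad
\|B(u,u)(T)\|_\gamma\le C\beta_T\|u_0\|_\gamma .
\]
Adding \eqref{eq:r1} completes the proof. \qed

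\subsection{Proof of the base-field estimates (Proposition~\ref{prop:base})}

\emph{Table.} The nodes used at $z$ are comparable to $z$, and their gaps are
comparable to $z\Delta$. By \eqref{eq:ml}, the Lagrange remainder is at most
$C_p(z\Delta)^{p+1}(1+z)^{-p-2}\le C_p\Delta^{p+1}$. The Lagrange basis
polynomials are bounded by $C_p$, so errors in the entries add at most
$C_p\delta_\tau$. Outside the range use $|g(z)-1|\le Cz$ and $|g(z)|\le C/z$. For
the range $[M^{-p},M^p]$ we have $\Delta=2p\log M/(M-1)$, and hence
$\Delta^{p+1}\le C_pM^{-p}$.

\emph{Grid.} Replacing $\tilde g$ by $g$ in $v_N$ costs at most
$\eps_{\rm tab}\|u_0\|$. For $k\ne0$ put $z=cT^\alpha|k|^{2s}$ and
$z'=cT^\alpha q_k^s$. If $|k|_\infty<N/2$, then
\[
1\ge z'/z\ge q_k/|k|^2\ge\max\big(4/\pi^2,\ 1-h^2|k|^2/12\big),
\]
so the mean value theorem and \eqref{eq:ml} give $|g(z)-g(z')|\le C(h|k|)^2/z$,
with $h|k|\le\pi\sqrt d$. Otherwise the mode is omitted, at a cost
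$|g(z)|\le C/z$, with $h|k|\ge\pi$. In both cases the multiplier error is at most
\[
C(h|k|)^{\min(2,\gamma+2s)}/z\le C_T\,h^{\min(2,\gamma+2s)}|k|^\gamma .
\]
If $\alpha=1$, then $g(z)=e^{-z}$ allows $z^{-1/s}$ in place of $1/z$, and the
error is at most $C(h|k|)^2z^{-1/s}=C_Th^2$. Parseval's identity concludes. \qed

\subsection{Proof of the learning estimates (Proposition~\ref{prop:learn})}

\emph{Aliasing.} Let $e=Y-\PK r\in V_K$ and $r^\perp=r-\PK r$. The normal equation
for $Y$ gives $\langle S(e-r^\perp),e\rangle=0$. Since $r^\perp\perp e$,
\eqref{eq:S} yields
\[
\tfrac34\|e\|^2\le\|Se\|^2=\langle r^\perp,Se-e\rangle\le\tfrac12\sigma_K(r)\|e\| .
\]

\emph{Generalization.} By Proposition~\ref{prop:res} and the last bound, the
labels are uniformly bounded. So the loss is bounded and Lipschitz in $\theta$.
Write $n=n_{\rm tr}$ and take a $1/n$-net of the weights with $O(n)^P$ points.
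Hoeffding's inequality and a union bound show that the expected maximum of
$|\mathcal L-\widehat{\mathcal L}|$ on the net is $O((P\log n/n)^{1/2})$. Passing
to all weights adds $O(1/n)$. \qed

\subsection{Proof of the end-to-end theorem (Theorem~\ref{thm:main})}

(a) Take norms and expectations in
\[
u-\mathcal G_N=(v-v_N)+(r-\PK r)+(\PK r-Y)+(Y-\Rres_{\hat\theta}^N).
\]
The first three norms are $\eps_{\rm base}$, $\eps_K$ and $\eps_{\rm alias}$. The
last has expectation
$\mathbb E\mathcal L(\hat\theta)\le\eps_{\rm approx}+\eps_{\rm gen}$. The bounds
on the terms are Propositions~\ref{prop:res}--\ref{prop:learn} and
\eqref{eq:tail}.

(b) For $w\in V_K$ we have $\|f-w\|^2=\sigma_K(f)^2+\|\PK(w-f)\|^2$. Apply this
to $(f,w)=(u,\widetilde\Rres^N)$ and to $(r,\Rres_{\hat\theta}^N)$, use
$\|u-\mathcal G_N\|\le\eps_{\rm base}+\|r-\Rres_{\hat\theta}^N\|$, and let
$N\to\infty$.

(c) By \eqref{eq:tail}, $\sigma_K(r)\le K^{-\gamma}D$, so the ratio is at most
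$D/(\kappa\|u\|_\gamma)=C_*$. If $(1+\kappa)D<\kappa\|v\|_\gamma$, then
$\kappa\|u\|_\gamma\ge\kappa(\|v\|_\gamma-D)>D$, so $C_*<1$. Under the last
condition, (b) gives
$\eps_\infty^{\rm FrFNO}<\sigma_K(u)\le\eps_\infty^{\rm FNO}$. \qed

\section{Counterexamples to three printed rates}\label{app:sharp}

These examples are not used in the proof. In all three, $c=1$ and $\beta=0$. We
use that $g>0$ and $g'<0$ on $[0,\infty)$~\cite{pollard}, and that
$g(z)\sim1/(\Gamma(1-\alpha)z)$ as $z\to\infty$ if $\alpha<1$~\cite{podlubny}.

\paragraph{The time step.}
Let $\alpha<1$, $\nu=1$ and $u_0=\cos x_1$, so that the only modal equation has
$\mu=1$ and solution $y(t)=g(t^\alpha)$. Let $1/\tau$ be an integer. Define step
functions $U$ and $\bar y$ with values $y^n$ and $y(t_n)$ on $(t_{n-1},t_n]$, and
put $W(t)=1+(1-t)^{-\alpha}/\Gamma(1-\alpha)$. Summing \eqref{eq:l1} over
$t_n\le1$ gives $\int_0^1WU=\int_0^1(W-1)$. Integrating the equation for $y$ gives
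the same identity with $y$ in place of $U$. Since $W\ge1$ and
$\sup_{(0,1]}y'<0$,
\[
\int_0^1W(U-\bar y)=\int_0^1W(y-\bar y)\ge c_0\tau
\]
for some $c_0>0$. By \eqref{eq:jlz}, $|U-\bar y|\le C\tau t^{\alpha-1}$, so a small
fixed interval $(0,t_*)$ contributes at most $c_0\tau/2$. Hence
$\max_{t_*\le t_n\le1}|y^n-y(t_n)|\ge c_1\tau$ with $c_1>0$. No bound
$C\tau^{2-\alpha}$ can hold with $C$ locally bounded in $T>0$.

\paragraph{The mesh size.}
Let $\alpha<1$, $\nu=1$ and $\gamma+2s<2$. Choose $u_0\in H^\gamma$ lying in no
higher Sobolev space. Since $g(z)\asymp1/(1+z)$, the field $v$ lies in no
$H^\sigma$ with $\sigma>\gamma+2s$. But $v_N$ has only the modes
$|k|_\infty<N/2$, so $\|v-v_N\|=O(h^2)$ would put $v$ in $H^\sigma$ for every
$\sigma<2$. The rate $h^2$ thus fails even when $\tilde g=g$.

\paragraph{The tail.}
Take functions of $x=x_1$ alone, $u_0=\cos x$, and, for any $0<\epsilon\le1$,
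\[
\nu=1+\epsilon\sum_{j\ge1}j^{-2}4^{-j}\cos(2^jx)\in W^{2,\infty}.
\]
The coefficients show that $\nu\notin H^\sigma$ for $\sigma>2$. The same is true on
every interval, because up to a trigonometric polynomial $\nu$ has arbitrarily
small period. The function $zg(T^\alpha z)$ is bounded, and positive for $z>0$.
So $F=Au(T)$ lies in $H^{2+2s}$ by Lemma~\ref{lem:calc}, and $F\ne0$ since $u_0$
is not constant.

Suppose $\sigma_K(r)=O(K^{-\gamma})$ with $\gamma>2+2s$. As $v$ is smooth,
$\Lambda^{2s}u(T)\in H^\sigma$ for some $\sigma\in(2,2+2s]$. On a closed interval
where $F$ does not vanish, $\nu=F/\Lambda^{2s}u(T)$ then lies in $H^\sigma$, a
contradiction.

\end{document}
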